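# A universal tradeoff between coordination and influence in diffusively coupled networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single integrators diffusively coupled over an arbitrary strongly connected directed network, with constant row-stochastic weights that may be redesigned, self-weights included. We ask how much coordination speed is gained by reducing the influence of the nodes that gather information. Speed is the relaxation rate of the influence-weighted disagreement, which is the spectral gap when the weights are reversible. Influence determines the response to a weak input. We prove that, if the influences are within a factor $e^k$ of a target profile, then for any $2\le \ell\le k$ the same links can be reweighted to bring them within $e^\ell$, at a loss in speed of at most $O((k/\ell)^2)$. The constant is universal and the exponent is optimal. Consequently, up to universal constants, every optimal tradeoff curve is the square of a nondecreasing concave function with values in $[0,1]$. Conversely, trees realize all such curves on any bounded range. For reversible weights, the quadratic law also holds for the exact response rate to inputs of any intensity.

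## 1. Introduction

An organization has to agree quickly, and it has to react when one of its members learns something new. Deference to a small leadership helps with the first task, but leaves the other members little ability to move the group. Zino et al. (2026) identified this conflict in a diffusive coupling model on a regular hierarchy with two tunable weights. For two layers, they computed the consensus rate and, to first order in the input intensity, the response to an input at the bottom. More weight on superiors improves the former and degrades the latter.

This raises a question about networks in general: whatever the structure and the weights, how much speed can be bought by giving up responsiveness? Existing work mostly treats one objective at a time. Tegling et al. (2019) show that leader following scales poorly in bounded-degree networks, even when consensus is fast. The fastest mixing problem optimizes speed for a fixed influence vector (Boyd et al., 2004; Kwok et al., 2022). Comparison arguments in the style of Holley and Stroock (1987) can raise influences by a factor $e^k$, but lose a factor exponential in $k$ in speed. The closest result is by Olesker-Taylor and Zanetti (2021). They show that every connected undirected graph supports reversible weights that give each node a fraction $1-\delta$ of its target influence, with spectral gap at least $\delta/(12\,\mathrm{diam}^2)$. That bound sees the network only through its diameter, and it needs two-way links.

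Here we answer the question, up to universal constants, for all strongly connected directed networks with constant stochastic weights. Responsiveness is measured by influence, as in the first-order analysis of Zino et al. Speed is measured by the relaxation rate defined in Section 3.

We make three contributions. First, we prove that an influence deficit of $e^k$ can be reduced to a constant at a cost of only $O(k^2)$ in speed, with no reversibility assumption. Hence, coordinating $\kappa$ times faster than the best nearly fair design costs some node a factor $e^{\Omega(\sqrt\kappa)}$ in influence. Second, we characterize the possible shapes of the optimal tradeoff, and show that trees exhibit all of them on bounded ranges. Third, for reversible weights, which include those of Zino et al., we prove the quadratic law for inputs of any intensity.

Our construction superposes a forward flow and a flow steered by a Doob transform, as in transition path theory (Metzner et al., 2009). The heuristic that flattening a barrier leaves only a diffusive cost is familiar from multicanonical sampling (Berg and Neuhaus, 1992). The new ingredient is a convex system that balances the two flows, certifies the resulting rate, and is feasible on every network.

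Section 2 describes the model and Section 3 states the problems. Section 4 contains the results, and Section 5 discusses their limits. The longer proofs are in the appendices.

## 2. Network model

**Notation.** Products, powers and inequalities of vectors are entrywise, and scalars are identified with constant vectors. We write $f_\pm=\max\{\pm f,0\}$, and $e_i$ for the $i$th basis vector. The symbols $\asymp$ and $O(\cdot)$ hide only universal constants.

### 2.1 Network structure

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite, strongly connected directed graph with at least two nodes. A link $(i,j)\in\mathcal E$ allows $i$ to use the state of $j$. A probability vector $\mu$ on $\mathcal V$, the *target profile*, specifies how much each node should be heard. For bottom-up reporting, $\mu$ is uniform on the lowest layer.

### 2.2 Weight matrix

**Assumption 1.** The weight matrix $W$ is nonnegative, row-stochastic and irreducible, and $w_{ij}=0$ whenever $i\ne j$ and $(i,j)\notin\mathcal E$.

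We call such a matrix *admissible*. Its *links* are the pairs $i\neq j$ with $w_{ij}>0$. Its *influence vector* $\pi=\pi(W)$ is the probability vector with $\pi^\top W=\pi^\top$. We set

$$L=I-W,\quad \langle f\rangle=\pi^\top f,\quad \|f\|_p=\langle|f|^p\rangle^{1/p},\quad \Pi f=\langle f\rangle .$$

The adjoint of a matrix $A$ has entries $A^*_{ij}=\pi_jA_{ji}/\pi_i$. Thus $W^*$ is stochastic and irreducible, with the same influence vector.

The matrix $W$ is *reversible* if $W=W^*$. Equivalently, $w_{ij}=q_{ij}/m_i$ for $i\ne j$, with symmetric *conductances* $q_{ij}\ge0$ and *masses* $m_i\ge\sum_{j\ne i}q_{ij}$. In that case $\pi\propto m$.

**Example 1.** The hierarchies of Zino et al. (2026), with parameters $\alpha,\beta$, are reversible at every depth. The conductance is $(\beta/\alpha)^{h-1}$ inside a unit of layer $h$, and $\beta(\beta/\alpha)^{h-1}$ on links between layers $h$ and $h+1$.

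For any convex $C^1$ function $\Phi$, the identity $\langle L\Phi(f)\rangle=0$ gives

$$\langle\Phi'(f)Lf\rangle=\sum_{i,j}\pi_iw_{ij}\big[\Phi(f_j)-\Phi(f_i)-\Phi'(f_i)(f_j-f_i)\big]\ge0. \tag{1}$$

In particular, $\mathcal Q(f):=\langle fLf\rangle=\frac12\sum_{i,j}\pi_iw_{ij}(f_i-f_j)^2$.

## 3. Dynamics and problem formulation

### 3.1 Dynamics

With a constant input $u$ of intensity $\gamma$ at node $i$, the state evolves as

$$\dot x=-Lx+\gamma(u-x_i)e_i .$$

If $\gamma=0$, the state converges to $\bar x=\langle x(0)\rangle$. The *coordination rate* $r(W)$ is the reciprocal of the first time $t$ at which $\|e^{-tL}-\Pi\|_2\le1/e$. This is the usual non-asymptotic relaxation rate (see Eberle and Lörler, 2026), and it gives

$$\|x(t)-\bar x\|_2\le e^{1-rt}\|x(0)-\bar x\|_2 .$$

We also use the singular value gap of Chatterjee (2023),

$$s(W)=\min\{\|Lf\|_2:\ \langle f\rangle=0,\ \|f\|_2=1\}=s(W^*).$$

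For reversible weights, $r$ and $s$ both equal the spectral gap $1-\lambda_2(W)$.

**Remark 1.** If $\max x-\min x$ is halved by time $T$ from every initial state, then interpolating between $\|\cdot\|_1$ and $\|\cdot\|_\infty$ gives $r\ge1/(5T)$. Upper bounds on $r$ therefore also limit worst-case agreement.

The resolvent $G_T=(I+TL)^{-1}$ is positive and stochastic and preserves $\pi$, so it contracts every $\|\cdot\|_p$. Since $\mathcal Q\ge0$,

$$\|G_T-\Pi\|_2\le(1+T^2s^2)^{-1/2}. \tag{2}$$

If $\gamma>0$, the state converges to $u$. The *response rate* $\rho_i(W)$ is the eigenvalue of $L+\gamma e_ie_i^\top$ with smallest real part. It is real and positive by the Perron–Frobenius theorem.

**Proposition 1.** *Every admissible $W$ satisfies $r\le2s\le4$ and*

$$\frac{\pi_i}{\gamma^{-1}+s^{-1}}\le\rho_i\le\gamma\pi_i. \tag{3}$$

*Proof.* If $\langle f\rangle=0$, then $(1-e^{-1})\|f\|_2\le\|f-e^{-L/r}f\|_2\le\|Lf\|_2/r$. Together with $\|L\|_2\le2$, this proves the first claim.

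Let $\phi>0$ be the eigenvector for $\rho=\rho_i$, with $\langle\phi\rangle=1$. Averaging its equation gives $\rho=\gamma\pi_i\phi_i$. Since $L\phi>0$ away from $i$, the minimum of $\phi$ is at $i$, so $\phi_i\le1$.

For the lower bound we may assume $\rho<s$. Put $y=e_i/\pi_i-1$. Then $L(\phi-1)=\rho(\phi-1-y)$, so $(s-\rho)\|\phi-1\|_2\le\rho\|y\|_2$. As $\phi_i-1=\langle y(\phi-1)\rangle$, we get $(s-\rho)(1-\phi_i)\le\rho(1/\pi_i-1)$. Hence $s\phi_i\ge s-\rho/\pi_i$, which rearranges to (3). ∎

Influence thus bounds the response to every input, and determines it up to a factor 3 when $\gamma\le r$.

### 3.2 Problem formulation

**Example 2 (Motivating example).** The simplest way to give nodes more influence is to raise their self-weights. For a vector $1\le m\le M$, let $W_m=I-\mathrm{diag}(m)^{-1}L$. This preserves links and reversibility, and

$$\pi(W_m)=\pi m/\langle m\rangle,\qquad s(W_m)\ge s(W)/M. \tag{4}$$

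Indeed, $\langle m(f-\langle f\rangle)^2\rangle\le Ms^{-2}\|Lf\|_2^2\le M^2s^{-2}\langle m(Lf/m)^2\rangle$. Repairing a deficit of $e^k$ in this way guarantees only a fraction of order $e^{-k}$ of the original gap.

To see how much better one can do, define the *tradeoff curve*

$$R(k)=\sup\{r(W):\ W\text{ admissible},\ \pi(W)\ge e^{-k}\mu\},\qquad k\ge2 .$$

It is nondecreasing, with values in $(0,4]$. The value $R(2)$ is the best speed at which every node keeps a fixed fraction of its target.

**Problem 1 (Coordination versus influence).** Determine which curves $R$ can occur as $\mathcal G$ and $\mu$ vary.

**Problem 2 (Inputs of any intensity).** For reversible weights and any $\gamma>0$, bound the speed gained by accepting a smaller response rate.

## 4. Results

### 4.1 Problem I: Coordination versus influence

The main step is the following reweighting result.

**Proposition 2.** *Let $W$ be admissible, $\varepsilon\in(0,1]$, and $g\ge0$ with $\|g\|_{1+\varepsilon}\le1$. There is an admissible $\tilde W$ with the same links, reversible if $W$ is, such that*

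$$\pi(\tilde W)\ge\pi(2+g)/5,\qquad s(\tilde W)\ge10^{-10}\varepsilon^2s(W).$$

*Proof.* See Appendix A. ∎

The off-diagonal entries of the new matrix are

$$\tilde w_{ij}=w_{ij}\,\frac{1+a_i+b_j}{2+a_i+b_i+g_i}, \tag{5}$$

where $(a,b)$ solves a convex feasibility problem. The term $b_j$ steers attention toward neglected nodes, and the term $a_i$ supplies the balancing return flow.

In a directed network, a large $s$ does not exclude slowly damped oscillations. These can be removed by changing self-weights.

**Proposition 3.** *There is a universal $c_1>0$ such that, for every admissible $W$, some $m\ge1$ satisfies $\langle m\rangle\le4$ and $r(W_m)\ge c_1s(W)$.*

*Proof.* See Appendix B. ∎

We can now prove the main result.

**Theorem 1.** *There is a universal $c_0\in(0,1]$ with the following property. Let $2\le\ell\le k$, and let $W$ be admissible with $\pi(W)\ge e^{-k}\mu$. Then there is an admissible $W'$ with the same links, reversible if $W$ is, such that*

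$$\pi(W')\ge e^{-\ell}\mu,\qquad r(W')\ge c_0(\ell/k)^2\,r(W).$$

*In particular, $R(\ell)\le R(k)\le c_0^{-1}(k/\ell)^2R(\ell)$.*

*Proof.* Take $\varepsilon=\ell/k$ and $g=e^{-\ell}\mu/\pi$. Since $\langle(\mu/\pi)^{1+\varepsilon}\rangle\le e^{k\varepsilon}=e^\ell$, we have $\|g\|_{1+\varepsilon}\le1$. Proposition 2 gives $\tilde W$ with influence $\tilde\pi\ge e^{-\ell}\mu/5$.

Apply (4) to $\tilde W$ with $m=1+9e^{-\ell}\mu/\tilde\pi\le46$. The gap $s$ drops by a factor of at most 46, and the influence becomes

$$\frac{\tilde\pi+9e^{-\ell}\mu}{1+9e^{-\ell}}\ge4e^{-\ell}\mu .$$

Proposition 3 now gives $W'$ with $\pi(W')\ge e^{-\ell}\mu$ and $r(W')\ge c_110^{-10}\varepsilon^2s(W)/46$. Finally, $s(W)\ge r(W)/2$. ∎

Read in the other direction, the theorem constrains every design.

**Corollary 1.** *Every admissible $W$ has a node $i$ with $\mu_i>0$ such that, for all $\gamma>0$,*

$$\frac{\rho_i}{\gamma}\le\pi_i\le\mu_i\exp\Big(2-2\sqrt{c_0\,r(W)/R(2)}\Big).$$

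*Proof.* Write $\min_{i:\mu_i>0}\pi_i/\mu_i=e^{-t}$, where $t\ge0$. Theorem 1 with $k=t+2$ and $\ell=2$ gives $R(2)\ge4c_0r/(t+2)^2$. Solve for $t$ and use (3). ∎

**Corollary 2.** *Let $W$ be reversible and admissible with $\pi\ge e^{-k}\mu$, $k\ge2$, and let $\delta\in(0,1)$. The same links carry a reversible matrix with influence at least $(1-\delta)\mu$ and spectral gap at least $c_0\delta\,r(W)/(3k^2)$.*

*Proof.* Take $\ell=2$ in Theorem 1, then apply (4) to $W'$ with $m=1+\mu/(\delta\pi(W'))\le9/\delta$. ∎

To show that Theorem 1 is sharp, we estimate the curve of an arbitrary tree. We use the classical concentration inequality of Gromov and Milman (1983), with the argument of Aida and Stroock (1994).

**Lemma 1.** *If $W$ is reversible and $|f_i-f_j|\le\sqrt{r(W)}$ on its links, then $\langle e^{f-\langle f\rangle}\rangle\le2$.*

*Proof.* For $Y(t)=\langle e^{tf}\rangle$ we have $Y(t)-Y(t/2)^2\le\mathcal Q(e^{tf/2})/r\le t^2Y(t)/4$. Iterating gives

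$$Y(1)\le e^{\langle f\rangle}\prod_{j\ge0}(1-4^{-j-1})^{-2^j}\le e^{\langle f\rangle+2/3}.\qquad∎$$

**Proposition 4.** *Let $\mathcal G$ be a tree with two-way links. Root it at a $\mu$-centroid $o$, so that each component of $\mathcal G-o$ has $\mu$-mass at most $1/2$. Let $D_i$ be the depth of node $i$, and let $\xi(k)$ be the largest $\xi\in[0,1]$ with $\sum_i\mu_ie^{\xi D_i}\le e^k$. Then, for $k\ge2$,*

$$\xi(k)^2/50\le R(k)\le36\,\xi(k)^2 .$$

*Proof.* On a tree, every admissible $W$ is reversible. Suppose that $\pi\ge e^{-k}\mu$. Split the components of $\mathcal G-o$ into two groups, each of $\mu$-mass at most $2/3$. For either group, let $f=\sqrt r\,D$ on that group and $f=0$ elsewhere. Then $f$ vanishes on a set of $\pi$-mass at least $e^{-k}/3$, so Lemma 1 applied to $-f$ gives $e^{\langle f\rangle}\le6e^k$. Hence $e^{\sqrt r\langle D\rangle}\le36e^{2k}$. By Lemma 1 again,

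$$\sum_i\mu_ie^{\sqrt rD_i}\le72e^{3k}\le e^{6k}.$$

Jensen's inequality yields $\xi(k)\ge\sqrt r/6$.

For the lower bound, we exponentially tilt the subtree weights of Olesker-Taylor and Zanetti (2021). Let $\xi=\xi(k)$, and choose a positive $\nu\ge\mu$ with $\sum_j\nu_j(1+e^{\xi D_j})\le2e^k$. Give the link from $i\ne o$ to its parent $i^-$ the conductance

$$q_i=\frac\xi4\sum_{j\text{ in the subtree of }i}\nu_je^{\xi(D_j-D_i)} .$$

Let $m_i$ be $\nu_i$ plus the conductances incident to $i$. Summing geometric series gives $\sum_iq_i\le\frac14\sum_j\nu_j(e^{\xi D_j}-1)$. Thus $\sum_im_i\le e^k$ and $\pi\ge e^{-k}\mu$.

Let $C_i$ be the sum of $q_j$ over the children of $i$. For $i\ne o$ we have $q_i=\xi\nu_i/4+e^\xi C_i$, so $q_i-C_i\ge\xi(\nu_i/4+C_i)\ge\xi m_i/5$. For any $f$ with $f_o=0$,

$$\frac\xi5\sum_im_if_i^2\le\sum_{i\ne o}q_i(f_i^2-f_{i^-}^2)\le\Big(\sum_{i\ne o}q_i(f_i-f_{i^-})^2\Big)^{1/2}\Big(2\sum_im_if_i^2\Big)^{1/2}.$$

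This gives $r\ge\xi^2/50$. ∎

On a complete binary tree of depth $D$, with $\mu$ uniform on the leaves, we obtain $R(k)\asymp\min\{1,k/D\}^2$. The square in Theorem 1 and the square root in Corollary 1 are therefore optimal.

Applying Proposition 4 to a breadth-first spanning tree with $k=2\,\mathrm{diam}$, and then Corollary 2, recovers the gap bound of Olesker-Taylor and Zanetti up to a constant. Corollary 2 replaces $\mathrm{diam}^{-2}$ by the best value of $r(W)/k^2$ over all reversible weightings.

The next result solves Problem 1.

**Theorem 2.** *Let $\mathcal C$ be the set of nonzero, nondecreasing, concave functions $\varphi:[0,\infty)\to[0,1]$.*

*(i) For every $\mathcal G$ and $\mu$, some $\varphi\in\mathcal C$ satisfies $R(k)\asymp\varphi(k)^2$ for all $k\ge2$.*

*(ii) For every $\varphi\in\mathcal C$ and $\bar k\ge2$, some tree, with $\mu$ uniform on its leaves, satisfies $R(k)\asymp\varphi(k)^2$ for $2\le k\le\bar k$.*

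*Proof.* (i) The function

$$\varphi(k)=\min\Big\{1,\ \inf_{\ell\ge2}\tfrac12\sqrt{R(\ell)}\,(1+k/\ell)\Big\}$$

is concave and nondecreasing. Taking $\ell=k$ gives $\varphi(k)\le\sqrt{R(k)}$. Monotonicity for $\ell\ge k$, Theorem 1 for $\ell\le k$, and $R\le4$ give $\varphi(k)\ge\frac12\sqrt{c_0R(k)}$.

(ii) Choose an integer $N$ with $2^N\ge\bar k$. For $j=0,\dots,N$, attach to a common root $2^{1+2^N-2^j}$ paths of length $h_j=\lceil2^j/\varphi(2^j)\rceil$. The root is a centroid, and the leaves of type $j$ have total mass between $2^{-2^j}$ and $2^{1-2^j}$.

Given $k$, choose $j$ with $2^j\le k<2^{j+1}$. Then $\xi(k)h_j\le k+2^j$, so $\xi(k)\le3\varphi(k)$. Conversely, concavity and monotonicity give $\varphi(k)h_j\le2(k+2^j)$ for all $j$. Therefore

$$\sum_i\mu_ie^{\varphi(k)D_i/8}\le2e^{k/4}\sum_{j\ge0}(e^{1/4}/2)^{2^j}\le4e^{k/4}\le e^k .$$

Thus $\xi(k)\ge\varphi(k)/8$, and Proposition 4 concludes the proof. ∎

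### 4.2 Problem II: Inputs of any intensity

When $\gamma$ is much larger than $r$, influence alone no longer determines the response. For reversible weights, the quadratic law nevertheless persists.

Fix $\gamma>0$ and a nonempty set $\mathcal S$ of nodes at which the input may appear. Let $\rho(W)=\min_{i\in\mathcal S}\rho_i(W)$, and let $\rho^\star$ be its supremum over reversible admissible matrices.

**Theorem 3.** *Let $2\le\ell\le k$, and let $W$ be reversible and admissible with $\rho(W)\ge e^{-k}\rho^\star$. There is a reversible admissible $W'$ with*

$$\rho(W')\ge\frac{e^{-\ell}\rho^\star}{612},\qquad r(W')\ge\frac1{64}\Big(\frac\ell k\Big)^2r(W).$$

*Proof.* See Appendix C. ∎

Let $r_0$ be the supremum of $r$ over reversible admissible matrices with $\rho\ge\rho^\star/5000$. Arguing as in Corollary 1, every reversible admissible matrix satisfies

$$\rho(W)\le\rho^\star\exp\Big(2-\tfrac14\sqrt{r(W)/r_0}\Big).$$

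## 5. Conclusion

The conflict observed by Zino et al. (2026) obeys a law that does not depend on the network. Giving up a factor $e^k$ in influence buys at most a factor $O(k^2)$ in coordination speed. Regular trees attain this limit, and trees of uneven depth produce every other possible curve on bounded ranges, up to constants.

Three questions remain open. Our constants are not optimized, and $c_0$ is too small to guide a numerical design. For nonreversible weights, Theorem 1 concerns the relaxation rate, and we do not know whether it holds for the asymptotic eigenvalue rate, which ignores transients. Finally, we have not proved Theorem 3 without reversibility, although Corollary 1 still bounds the response in that case.

## References

Aida, S. and Stroock, D. (1994). Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.*, 1, 75–86.

Berg, B.A. and Neuhaus, T. (1992). Multicanonical ensemble: a new approach to simulate first-order phase transitions. *Phys. Rev. Lett.*, 68, 9–12.

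Boyd, S., Diaconis, P., and Xiao, L. (2004). Fastest mixing Markov chain on a graph. *SIAM Rev.*, 46, 667–689.

Chatterjee, S. (2023). Spectral gap of nonreversible Markov chains. arXiv:2310.10876.

Eberle, A. and Lörler, F. (2026). Relaxation times of non-reversible Markov processes. arXiv:2607.10801.

Gromov, M. and Milman, V.D. (1983). A topological application of the isoperimetric inequality. *Amer. J. Math.*, 105, 843–854.

Holley, R. and Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 46, 1159–1194.

Kwok, T.C., Lau, L.C., and Tung, K.C. (2022). Cheeger inequalities for vertex expansion and reweighted eigenvalues. arXiv:2203.06168.

Metzner, P., Schütte, C., and Vanden-Eijnden, E. (2009). Transition path theory for Markov jump processes. *Multiscale Model. Simul.*, 7, 1192–1219.

Olesker-Taylor, S. and Zanetti, L. (2021). Geometric bounds on the fastest mixing Markov chain. arXiv:2111.05816.

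Sun, J., Boyd, S., Xiao, L., and Diaconis, P. (2006). The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. *SIAM Rev.*, 48, 681–699.

Tegling, E., Middleton, R.H., and Seron, M.M. (2019). Scalability and fragility in bounded-degree consensus networks. arXiv:1907.02717.

Wei, D. (2018). Diffusion and mixing in fluid flow via the resolvent estimate. arXiv:1811.11904.

Zino, L., Ye, M., and Anderson, B.D.O. (2026). Assessing performance tradeoffs in hierarchical organizations using a diffusive coupling model. arXiv:2603.18701.

## Appendix A. Proof of Proposition 2

Put $p=1+\varepsilon$, $s=s(W)$ and $\lambda=10^{-8}\varepsilon s$. Let $Z$ be the inverse of $L$ on mean-zero vectors, extended by $Z1=0$. Then $\|Z\|_2=1/s$. For $a,b\ge0$, define

$$d=1+a+b,\qquad m=1+d+g,$$

$$J_i=\sum_jw_{ij}\frac{(b_j-b_i)^2}{d_i+b_j},\qquad U=\lambda m+\frac\varepsilon4J .$$

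We first solve the convex system

$$a,b\ge0,\qquad\langle a\rangle=\langle b\rangle=1,\qquad L^*a=Lb\ge U-144\lambda. \tag{A.1}$$

We then show that any solution, inserted in (5), proves the proposition.

**Step 1: a resolvent estimate.** We claim that, if $f\ge0$, $\langle f\rangle=1$ and $T>0$, then

$$\|(f-1)_+\|_p\le\big(T\langle f^\varepsilon(Lf)_+\rangle\big)^{1/p}+\frac{12}{\varepsilon sT}\|f\|_p. \tag{A.2}$$

By (2), $\|G_{1/s}^j-\Pi\|_2\le2^{-j/2}$, while $\|G_{1/s}^j-\Pi\|_1\le2$. Riesz–Thorin interpolation gives $\|G_{1/s}^j-\Pi\|_p\le2\cdot2^{-j\varepsilon/2}$. Since $Z=s^{-1}\sum_{j\ge1}(G_{1/s}^j-\Pi)$, we get $\|Z\|_p\le6/(\varepsilon s)$. So the norm of $G_Tf-1=T^{-1}(I-G_T)Zf$ is bounded by the last term of (A.2).

Next, $y=f-G_Tf$ satisfies $y+TLy=TLf$ and $y_+\le f$. Multiplying by $y_+^\varepsilon$, averaging and using (1) gives $\langle y_+^p\rangle\le T\langle f^\varepsilon(Lf)_+\rangle$. This proves (A.2). The same proof applies to $L^*$.

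**Step 2: feasibility.** Consider the compact convex set

$$\Omega=\{(a,b):\ \langle a\rangle=\langle b\rangle=1,\ \|a-1\|_1+\|b-1\|_1\le1\}.$$

On $\Omega$, evaluate $U$ at $(a_+,b_+)$ and put

$$z=\min\{a_+,b_+,1\},\qquad F=U-z\langle U\rangle/\langle z\rangle .$$

We have $\langle z\rangle\ge1-\langle(1-a)_+\rangle-\langle(1-b)_+\rangle\ge1/2$. Hence $F$ is continuous, $\langle F\rangle=0$, and $U-2\langle U\rangle\le F\le U$.

Compose the map $(a,b)\mapsto(1+Z^*F,1+ZF)$ with the radial retraction onto $\Omega$ centered at $(1,1)$. Brouwer's theorem gives $(a,b)\in\Omega$ and $t\in(0,1]$ with

$$L^*a=Lb=tF,$$

where $t=1$ unless $\|a-1\|_1+\|b-1\|_1=1$.

Both vectors are positive. Indeed, at a nonpositive minimum of $b$ we would have $z_i=0$, and so $0\ge(Lb)_i=tU_i>0$. The same argument applies to $a$.

Use (1) with $\Phi'(x)=x^\varepsilon$. Between $b_i$ and $b_j$ we have $\Phi''\ge\varepsilon(d_i+b_j)^{\varepsilon-1}\ge\varepsilon d_i^\varepsilon/(d_i+b_j)$. Thus

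$$\frac\varepsilon2\langle d^\varepsilon J\rangle\le\langle b^\varepsilon Lb\rangle\le\langle d^\varepsilon U\rangle .$$

By the definition of $U$, it follows that $\langle d^\varepsilon U\rangle\le2\lambda\langle d^\varepsilon m\rangle\le2\lambda\|m\|_p^p$.

Apply (A.2) with $T=1200/(\varepsilon s)$, for which $2\lambda T\le10^{-4}$. As $(L^*a)_+=(Lb)_+\le U$, both $\|(a-1)_+\|_p$ and $\|(b-1)_+\|_p$ are at most $\|m\|_p/50$. Since $m\le4+g+(a-1)_++(b-1)_+$, we obtain $\|m\|_p\le5+\|m\|_p/25$, and so $\|m\|_p\le6$.

Consequently $\|a-1\|_1+\|b-1\|_1\le24/50<1$, which forces $t=1$. Also $\langle U\rangle\le\langle d^\varepsilon U\rangle\le72\lambda$. This proves (A.1).

**Step 3: the new influence vector.** Write $q_{ij}=1+a_i+b_j$, so that $\tilde w_{ij}=w_{ij}q_{ij}/m_i$ for $i\ne j$. Since

$$\sum_jw_{ij}q_{ij}=d_i-(Lb)_i\le d_i+144\lambda\le m_i,$$

nonnegative diagonal entries complete $\tilde W$ to a stochastic matrix. Moreover,

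$$\sum_j\pi_jw_{ji}q_{ji}=\pi_i\big(d_i-(L^*a)_i\big)=\pi_i\sum_jw_{ij}q_{ij}.$$

Hence $\pi(\tilde W)=\pi m/\langle m\rangle$, and $\langle m\rangle\le5$. If $W$ is reversible, then (A.1) forces $a=b$, so $\tilde W$ is reversible.

**Step 4: comparing the two dynamics.** Fix $f$ with $\langle f\rangle=0$, and put

$$h=(I-\tilde W)f,\quad N^2=\langle mf^2\rangle,\quad H^2=\langle mh^2\rangle,\quad\Gamma_i=\sum_jw_{ij}q_{ij}(f_i-f_j)^2 .$$

By (1) for $\tilde W$, we have $\langle\Gamma\rangle=2\langle mfh\rangle\le2NH$. From

$$m_ih_i=d_i(Lf)_i+\sum_jw_{ij}(b_j-b_i)(f_i-f_j)$$

and the Cauchy–Schwarz inequality,

$$|Lf|\le\frac{m|h|}d+\sqrt{\chi\Gamma},\qquad\chi_i:=\frac1{d_i^2}\sum_jw_{ij}\frac{(b_j-b_i)^2}{q_{ij}}. \tag{A.3}$$

Since $(1+a_i)(d_i+b_j)\le d_iq_{ij}$, we have $a^2\chi\le J$. Using (A.1) and the pointwise inequality $L(f^2)\le2fLf$,

$$\langle Uf^2\rangle-144\lambda\|f\|_2^2\le\langle aL(f^2)\rangle\le2NH+\frac\varepsilon4\langle Jf^2\rangle+\frac4\varepsilon\langle\Gamma\rangle .$$

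The terms containing $J$ cancel, leaving

$$N^2\le\frac{10}{\varepsilon\lambda}NH+144\|f\|_2^2. \tag{A.4}$$

**Step 5: the last term.** Let $\psi=b/(1+b)\in[0,1]$. A direct calculation and (A.1) give

$$(L\psi)_i=\frac{(Lb)_i}{(1+b_i)^2}+\sum_j\frac{w_{ij}(b_j-b_i)^2}{(1+b_i)^2(1+b_j)}\ge\frac{\lambda m_i}{d_i^2}+\chi_i-144\lambda .$$

Let $y=Z^*f$, so that $L^*y=f$ and $\|y\|_2\le\|f\|_2/s$. Since $L^*(y^2)\le2yf$,

$$\big\langle y^2(\lambda m/d^2+\chi)\big\rangle\le2\langle\psi yf\rangle+144\lambda\|y\|_2^2\le\frac3s\|f\|_2^2 .$$

Insert (A.3) into $\|f\|_2^2=\langle yLf\rangle$ and apply Cauchy–Schwarz with this bound. The result is

$$\|f\|_2^2\le\frac3s\Big(\frac{H^2}\lambda+2NH\Big).$$

With $\tau=1/(\varepsilon\lambda)$, inequality (A.4) now yields $N^2\le11\tau NH+\tau^2H^2$. Hence $N\le12\tau H$.

Under $\pi(\tilde W)$, the variance of $f$ is at most $N^2/\langle m\rangle$, and the mean square of $h$ is $H^2/\langle m\rangle$. Neither the variance nor $h$ changes when a constant is added to $f$. Therefore $s(\tilde W)\ge\varepsilon\lambda/12\ge10^{-10}\varepsilon^2s$. ∎

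## Appendix B. Proof of Proposition 3

We use the finite-dimensional case of Wei (2018, Theorem 1.3). Let $B$ be an operator on a complex Hilbert space with $\mathrm{Re}(Bf,f)\ge0$ and $\|(B-\mathrm i\omega)f\|\ge\Psi\|f\|$ for all $f$ and all real $\omega$. Then $\|e^{-tB}\|\le e^{2-\Psi t}$ for $t\ge0$.

**Step 1: choosing the nodes to slow down.** Let $G=G_{1/s}$ and $\kappa=1/260$. Select each node $i$ independently with probability $\kappa G_{ii}/4$. Retain a selected node $i$ if

$$\sum_{j\ne i,\ j\text{ selected}}(G_{ij}+G^*_{ij})/G_{jj}\le\kappa .$$

This sum is independent of the selection of $i$ and has mean at most $\kappa/2$. A selected node is therefore retained with probability at least $1/2$.

Put $v_i=1/G_{ii}$ on retained nodes and $v_i=0$ elsewhere. The expectation of $\langle v\rangle$ is at least $\kappa/8$. Fix an outcome with $\langle v\rangle\ge\kappa/8$.

The vector $y=Gv>0$ solves $y+Ly/s=v$, so it attains its maximum at a retained node. Hence $Gv\le1+\kappa$, and likewise $G^*v\le1+\kappa$. Set $m=1+2v$. Then $Gm$, $G^*m$ and $\langle m\rangle$ are at most 4.

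Write $|f|_m^2=\langle m|f|^2\rangle$ and $|f|_v^2=\langle v|f|^2\rangle$. Cauchy–Schwarz gives

$$|Gf|_m\le2\|f\|_2,\qquad|G(mf)|_m\le4|f|_m,\qquad|G(vf)-f|_v\le\kappa|f|_v. \tag{B.1}$$

The last bound is the Schur test for the matrix $(G_{ij}v_j)_{i\ne j}$ on the retained nodes.

**Step 2: zero frequency.** Let $B=(I-W_m)/s$. For $f_0=f-\langle f\rangle$ we have $f_0=Gf_0+G(mBf)$. By (2) and (B.1), $\|f_0\|_2\le14|Bf|_m$, and then $|f_0|_m\le32|Bf|_m$. Thus

$$|f|_m\le32|Bf|_m\quad\text{whenever }\langle mf\rangle=0. \tag{B.2}$$

**Step 3: all frequencies.** Suppose that a complex vector $f$ satisfies $\langle mf\rangle=0$, $|f|_m=1$ and $Bf=\mathrm i\omega f+h$, where $|h|_m\le\delta$ and $0<\delta\le1/64$. We show that $\delta$ is bounded below by a universal positive constant. By (B.2), $|\omega|\ge1/64$.

Let $u=|f|$ and $\bar u=\langle mu\rangle/\langle m\rangle\le1$. We have $uBu\le\mathrm{Re}(\bar fBf)\le u|h|$, and $Bu\le0$ where $u=0$. Hence $Bu\le|h|$, and $u\le Ku+TK|h|$ for $K=(I+TB)^{-1}$.

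Take $T=\delta^{-1/2}$. By (B.2) and (2) applied to $W_m$, we get $|(u-\bar u)_+|_m\le33\sqrt\delta$. Also

$$\langle m(u-\bar u)_-^2\rangle\le\langle m(u-\bar u)_-\rangle=\langle m(u-\bar u)_+\rangle\le66\sqrt\delta .$$

So $|u-\bar u|_m=O(\delta^{1/4})$. Setting $\zeta=\bar u\langle v\rangle^{1/2}$ and using $|Gf|\le Gu$, we obtain

$$\zeta\ge\sqrt{\kappa/32}-O(\delta^{1/4}),\quad|f|_v\ge\zeta-O(\delta^{1/4}),\quad|Gf|_v\le\zeta+O(\delta^{1/4}). \tag{B.3}$$

The equation for $f$ can be written as $f-2\mathrm i\omega G(vf)=(1+\mathrm i\omega)Gf+G(mh)$. By (B.1),

$$\big(\sqrt{1+4\omega^2}-2\kappa|\omega|\big)|f|_v\le\sqrt{1+\omega^2}\,|Gf|_v+4\delta .$$

Divide by $\sqrt{1+\omega^2}$ and put $x=|\omega|/\sqrt{1+\omega^2}\in[1/65,1)$. The coefficient on the left becomes

$$\sqrt{1+3x^2}-2\kappa x\ge1+x^2/2\ge1+10^{-4}.$$

Together with (B.3), this gives $10^{-4}\sqrt{\kappa/32}=O(\delta^{1/4})$. Hence $\delta\ge\delta_0$ for a universal $\delta_0\in(0,1/64]$.

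Wei's theorem applies on $\{f:\langle mf\rangle=0\}$ with $\Psi=\delta_0$, and yields $r(W_m)\ge\delta_0s/3$. ∎

## Appendix C. Proof of Theorem 3

The proof uses the duality between conductances and Euclidean embeddings, as in Sun et al. (2006). For reversible weights,

$$\rho_i=\min_{f\ne0}\frac{\mathcal Q(f)+\gamma\pi_if_i^2}{\langle f^2\rangle}. \tag{C.1}$$

Testing with $f-f_i$ shows that $\rho_i\le r$ and that

$$tf_i^2\le2\mathcal Q(f)+2t\langle f^2\rangle\quad\text{for }0\le t\le\rho_i. \tag{C.2}$$

Choose a reversible admissible $W^\circ$ with $\bar\rho:=\rho(W^\circ)\ge\rho^\star/2$. Put $P=2k/\ell$, $\theta=r(W)/(16P^2)\le1/32$ and $\eta=e^{-\ell}$. If $\bar\rho\ge\theta$, take $W'=W^\circ$. From now on, assume $\bar\rho<\theta$.

Let $\sigma$ equal $\bar\rho/\gamma$ on $\mathcal S$ and $0$ elsewhere. By (3), $\sigma\le\pi(W^\circ)$ and $\sigma\le e^k\pi$. Set $\nu=\pi+\eta\sigma$.

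**Step 1: a sufficient inequality.** We seek conductances $q_{jj'}\ge0$ on the two-way links $\{j,j'\}$, of total at most 50. With $m_j=\nu_j+\sum_{j'}q_{jj'}$, they should satisfy

$$\sum_{\{j,j'\}}q_{jj'}(f_j-f_{j'})^2\ge\theta\sum_jm_jf_j^2+\eta\bar\rho f_i^2 \tag{C.3}$$

for all $i\in\mathcal S$ and all $f$ with $\langle f\rangle=0$.

Such conductances define an irreducible reversible $W'$ with $r(W')\ge\theta$, and $\sum_jm_j\le102$. For arbitrary $f$, write $f=f^0-f^0_i+f_i$ with $f^0=f-\langle f\rangle$. Since $\eta\bar\rho\le\theta$ and $\eta\bar\rho\le\gamma m_i$, inequality (C.3) gives

$$\eta\bar\rho\sum_jm_jf_j^2\le306\Big(\sum_{\{j,j'\}}q_{jj'}(f_j-f_{j'})^2+\gamma m_if_i^2\Big).$$

By (C.1), $\rho(W')\ge\eta\bar\rho/306$, as required.

**Step 2: duality.** Condition (C.3) asks that finitely many quadratic forms, affine in $q$, be positive semidefinite. Pair them with positive semidefinite matrices of total trace one, and apply the minimax theorem. Factoring these matrices gives a map $F:\mathcal V\to\mathbb R^N$ with $\langle F\rangle=0$, whose coordinates are divided into blocks $F^{(i)}$, $i\in\mathcal S$.

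By homogeneity, it suffices to prove

$$\theta\sum_j\nu_j|F_j|^2+\eta\bar\rho\sum_{i\in\mathcal S}|F^{(i)}_i|^2\le50 \tag{C.4}$$

whenever $|F_j-F_{j'}|^2\le1+\theta|F_j|^2+\theta|F_{j'}|^2$ on all two-way links. Below, $\mathcal Q$ is summed over coordinates.

**Step 3: the first term.** Put $\omega=1+\theta|F|^2$. On two-way links, $|F_j-F_{j'}|^2\le\omega_j+\omega_{j'}$, and so

$$|\sqrt{\omega_j}-\sqrt{\omega_{j'}}|\le\sqrt{2\theta}\,\max\{\sqrt{\omega_j},\sqrt{\omega_{j'}}\}.$$

As $\sqrt{2\theta}\le1/4$, it follows that $\omega_j\le2\omega_{j'}$ and $|\log\omega_j-\log\omega_{j'}|\le4\sqrt\theta=\sqrt r/P$.

Next, $r\langle|F|^2\rangle\le\mathcal Q(F)\le\langle\omega\rangle$ gives $\langle\omega\rangle\le2$. Lemma 1 applied to $P\log\omega$, with Jensen's inequality, yields

$$\langle\omega^P\rangle\le2^{P+1}. \tag{C.5}$$

Since $\sum_j\sigma_j\le1$ and $\sigma\le e^k\pi$, Hölder's inequality gives $\sum_j\sigma_j\omega_j\le(e^k2^{P+1})^{1/P}\le3e^{\ell/2}$. The first term of (C.4) is therefore at most 5.

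**Step 4: the second term.** Let $\hat F_j$ be the projection of $F_j$ onto the ball $\{y:1+\theta|y|^2\le4e^\ell\}$, and let $\check F=F-\hat F$. The projection and its complement are both nonexpansive.

On every two-way link, $|\hat F_j-\hat F_{j'}|^2\le12e^\ell$. To see this, let $\omega_0=\min\{\omega_j,\omega_{j'}\}$, so that $|F_j-F_{j'}|^2\le3\omega_0$. This suffices if $\omega_0\le4e^\ell$. Otherwise both points lie outside the ball, and the projection multiplies their squared distance by at most $(4e^\ell-1)/(\omega_0-1)\le4e^\ell/\omega_0$.

Applying (C.2) to $W^\circ$ with $t=\bar\rho\le\theta$, we get

$$\bar\rho\sum_{i\in\mathcal S}|\hat F^{(i)}_i|^2\le12e^\ell+8e^\ell=20e^\ell .$$

The map $\check F$ varies only across links whose endpoints both have $\omega>2e^\ell$. By (C.5),

$$\mathcal Q(\check F)\le\langle\omega\mathbf 1_{\{\omega>2e^\ell\}}\rangle\le(2e^\ell)^{1-P}2^{P+1}\le4e^{-k}.$$

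Applying (C.2) to $W$ with $t=e^{-k}\bar\rho$ gives

$$\bar\rho\sum_{i\in\mathcal S}|\check F^{(i)}_i|^2\le8+2\theta\langle|F|^2\rangle\le10 .$$

The second term of (C.4) is thus at most $2\eta(20e^\ell+10)\le43$. This proves (C.4), and with it the theorem. ∎
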